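\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\title{Sparse Gabor fusion frames without difference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

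\begin{abstract}
Bojarovska and Paternostro showed that an $(N,K,\lambda)$ difference set
gives a sparse $K$-dimensional subspace of $\C^N$ whose $N$ shifts form an
equidistant tight fusion frame. We remove the difference set and all
arithmetic conditions. For every abelian group of order $N$ and every $K$
with $(\log N)^C\le K\le N/2$, we find a $K$-dimensional subspace whose $N$
frequency shifts attain the simplex bound exactly. This optimal Grassmannian
packing is, up to a power of $\log N$, as sparse as any fusion frame of
frequency shifts can be. Its block coherence is optimal up to a factor of the
same kind.
\end{abstract}
\maketitle

\section{Introduction}

A Gabor system \cite{Pf} is obtained by shifting one generator in time and
frequency, so that the generator alone describes the whole system. When the
generator is a subspace, one obtains a fusion frame. Three features of a
fusion frame are of particular use in signal processing. Tightness together
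with equidistance gives robustness against noise and erasures \cite{KPCL}, and
means that the subspaces attain the simplex bound for Grassmannian packings
\cite{CHS}. Sparse orthonormal bases make the projections cheap to apply
\cite{CHK}. Finally, small products $\|P_iP_j\|$ of the projections improve the
guarantees for sparse recovery \cite{BKR}.

Bojarovska and Paternostro \cite{BP} obtained the first two features from an
$(N,K,\lambda)$ difference set in $\Z_N$: the $N$ translates of the space of
vectors supported on that set form an equidistant and optimally sparse tight
fusion frame. The hypothesis is very restrictive. It requires $N-1$ to divide
$K(K-1)$, which leaves only $N^{o(1)}$ values of $K$ for a given $N$, and even
for those values a difference set need not exist. The third feature is absent,
since $\|P_iP_j\|=1$ for all pairs, as the authors point out.

Further equidistant tight fusion frames generated by abelian groups have since
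been built from divisible difference sets \cite{King}, difference families
\cite{FMW}, Gauss sums \cite{FIJM} and conference signals \cite{FI}; see also
\cite{BFJM} for filter banks. The closest work to ours is \cite{FIJM}, which
characterizes such fusion frames and constructs, among others, $N$ planes in
$\C^N$ for prime powers $N\ge4$. These constructions concern special
dimensions or depend on a combinatorial design. In another direction, Cohn,
Kumar and Minton \cite{CKM} proved the existence of optimal packings in small
dimensions by correcting numerical approximations.

We show that neither the group structure nor the sparsity depends on
arithmetic. For \emph{every} abelian group of order $N$ and \emph{every} $K$
between $(\log N)^C$ and $N/2$, there is a $K$-dimensional subspace of $\C^N$
whose modulations form an exactly equidistant tight fusion frame. It has an
orthonormal basis with at most $N(\log N)^C$ nonzero entries in total, and
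$\|P_iP_j\|\le(\log N)^C\sqrt{K/N}$. Both bounds are optimal for such systems,
apart from the logarithms. The proof is probabilistic. We label a sparse tight
frame by group elements, mostly at random, and reserve a small part of the
frame to cancel the resulting error. The plan of reserving a part and shrinking
the error in stages is borrowed from iterative absorption in design theory
\cite{GKLO}.

Section \ref{sec:main} states the main theorem and reduces it to a statement
about unit norm tight frames. Section \ref{sec:tools} contains the estimates
for random labels. We then construct the frames, in Section \ref{sec:small}
when $N/K$ is small and in Section \ref{sec:large} when it is large.

\section{Fusion frames generated by modulations}\label{sec:main}

\subsection{Background}

\begin{definition}
Let $\mW_1,\dots,\mW_N$ be $K$-dimensional subspaces of $\C^N$ with orthogonal
projections $P_i$. They form a \emph{tight fusion frame} if $\sum_iP_i=KI$.
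They are \emph{equidistant} if the squared chordal distance
$d_c^2=K-\Tr[P_iP_j]$ is the same for all $i\ne j$. Their \emph{sparsity} is
the least total number of nonzero entries in a choice of orthonormal bases of
all the $\mW_i$. Their \emph{block coherence} is $\max_{i\ne j}\|P_iP_j\|$.
\end{definition}

The simplex bound \cite{CHS,KPCL} states that the smallest value of $d_c^2$ is
at most $K(N-K)/(N-1)$, with equality precisely for equidistant tight fusion
frames. The other two quantities have the following standard lower bounds.

\begin{proposition}\label{pr:lower}
A tight fusion frame as above has sparsity at least $KN$ and block coherence
at least $\sqrt{(K-1)/(N-1)}$. If it is equidistant and has sparsity $KN$,
then $N-1$ divides $K(K-1)$.
\end{proposition}

\begin{proof}
There are $KN$ basis vectors. Tightness gives
$\sum_{j\ne i}\Tr[P_iP_j]=K(K-1)$, and $\Tr[P_iP_j]\le K\|P_iP_j\|^2$. If the
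sparsity is $KN$, the $P_i$ are diagonal, so $\Tr[P_iP_j]$ is an integer.
\end{proof}

In the last case the supports form a symmetric design; compare \cite{Za}.
Thus the exact sparsity $KN$ of \cite{BP} cannot persist for general $K$.

\subsection{Definition and optimality properties}

Let $G$ be an abelian group of order $N$, and identify $\C^N$ with $\C^G$. For
a character $\chi\in\widehat G$, the modulation $M_\chi$ is multiplication by
$\chi$.

\begin{definition}
The \emph{system generated by} a subspace $\mW\subset\C^G$ is
$\{M_\chi\mW\}_{\chi\in\widehat G}$. We write $P_\chi$ for the projection onto
$M_\chi\mW$.
\end{definition}

If this system spans $\C^G$, then no coordinate vanishes identically on $\mW$.
Its sparsity is therefore at least $N^2$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $G$ be an
abelian group of order $N\ge3$, and let $K$ be an integer with
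$(\log N)^C\le K\le N/2$. Then some $K$-dimensional subspace $\mW\subset\C^G$
generates a system which
\begin{enumerate}
\item is an equidistant tight fusion frame, with $d_c^2=\frac{K(N-K)}{N-1}$;
\item has sparsity at most $N^2(\log N)^C$;
\item has block coherence at most $(\log N)^C\sqrt{K/N}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
This system is an optimal Grassmannian packing. Up to powers of $\log N$, its
block coherence is optimal among tight fusion frames with these parameters,
and its sparsity is optimal among those generated by modulations. If
$N/K\le(\log N)^{O(1)}$, its sparsity is optimal in this sense among all of
them.
\end{corollary}

\begin{proof}
Compare Theorem \ref{th:main} with the simplex bound, the lower bound $N^2$,
and Proposition \ref{pr:lower}.
\end{proof}

\begin{remark}
The Fourier transform turns our system into the \emph{translates} of one
subspace, which are sparse in the Fourier basis. Unlike \cite{BP}, we do not
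obtain invariance under both kinds of shifts at once. Passing to $\mW^\perp$
extends (i) to $N/2\le K\le N-(\log N)^C$. For large $N$, the theorem includes
every $K\le N/2$ with $K(K-1)=\lambda(N-1)$ and $\lambda\ge1$. For instance, it
applies to $N=n^2+n+1$, $K=n+1$ for all large $n$, including those for which
the Bruck--Ryser theorem excludes a projective plane.
\end{remark}

From now on $L=N/K\ge2$, $\ell=\log N$ and $G^*=G\setminus\{0\}$. We will prove
the following statement about frames.

\begin{theorem}\label{th:frame}
Let $N$ be sufficiently large and $\ell^{1000}\le K\le N/2$. There are unit
vectors $\{\phi_x\}_{x\in G}$ in $\C^K$, each with at most $\ell^{O(1)}$
nonzero entries, such that $\sum_x\phi_x\phi_x^*=LI$, the function
\[
 c(s)=\sum_{x-y=s}|\langle\phi_x,\phi_y\rangle|^2
\]
is constant on $G^*$, and
\begin{equation}\label{eq:spec}
 \Big\|\sum_x\chi(x)\phi_x\phi_x^*\Big\|\le\ell^{500}\sqrt L
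 \qquad\text{for all }\chi\ne1.
\end{equation}
\end{theorem}

The passage from frames to fusion frames is known. Tightness is due to
\cite[Theorem 14]{CFMWZ}, and equidistance is characterized in
\cite[Theorem 3.9]{FIJM}. We include the computation.

\begin{proof}[Proof of Theorem \ref{th:main}, given Theorem \ref{th:frame}]
If $C$ is large, the hypothesis forces $N$ to be large. Let $\Phi$ have columns
$\phi_x$. The columns of $L^{-1/2}\Phi^*$ are an orthonormal basis of a
subspace $\mW$, and (ii) follows. The projection $P_1=\Phi^*\Phi/L$ has constant
diagonal $1/L$, so $\sum_\chi P_\chi=KI$. Since $\sum_{s\ne0}c(s)=N(L-1)$, we
have for $\chi\ne1$
\[
 \Tr[P_1P_\chi]=\frac1{L^2}\Big(N+\sum_{s\ne0}c(s)\chi(s)\Big)
 =\frac{N}{L^2}\Big(1-\frac{L-1}{N-1}\Big)=\frac{K(K-1)}{N-1}.
\]
Also $\|P_1P_\chi\|=\|\Phi M_\chi\Phi^*\|/L$. By invariance under modulations,
this gives (i) and (iii).
\end{proof}

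\section{Frames with random labels}\label{sec:tools}

\subsection{Background}

Throughout, $N$ is large and the constants in $\lesssim$ and $O(\cdot)$ are
absolute. \emph{With high probability} means with probability at least
$1-N^{-10}$. Put $q=\lceil\ell\rceil$ and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. By
Markov's inequality, $\|X\|\lesssim\|X\|_{L^q}$ with high probability. Taking a
maximum of $N^2$ variables costs only a constant factor in $L^q$. All our
matrices have size at most $N^2$, so their operator and Schatten $q$-norms are
comparable. We use five known inequalities.

\begin{enumerate}[label={\upshape(P\arabic*)}]
\item\label{P1} \cite{RX} Matrix martingale differences satisfy
$\|\sum X_j\|_{L^q}^2\lesssim\ell\sum\|X_j\|_{L^q}^2$.

\item\label{P2} \cite{LP} If the $\gamma_j$ are independent standard Gaussians,
or independent centered variables bounded by $2$, then
\[
 \Big\|\sum\gamma_jM_j\Big\|_{L^q}^2\lesssim
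 \ell\max\Big\{\Big\|\sum M_jM_j^*\Big\|,\Big\|\sum M_j^*M_j\Big\|\Big\}.
\]

\item\label{P3} \cite[Corollary 10.3]{MJCFT} Let $(M_{jk})_{j,k=1}^n$ be
Hermitian matrices, $\sigma$ a uniform permutation, and
$X=\sum_jM_{j\sigma(j)}$. Then
\[
 \|X-\E X\|_{L^q}\lesssim
 \ell\Big(\Big\|\frac1n\sum_{j,k}M_{jk}^2\Big\|^{1/2}+\max_{j,k}\|M_{jk}\|\Big).
\]
Complex coefficients are handled by taking real and imaginary parts.

\item\label{P4} \cite{Tr} Suppose Hermitian martingale differences of size at
most $N$ satisfy $\|X_j\|\le R$ and $\|\sum\E_{j-1}X_j^2\|\le V$. Then
$\Prob(\|\sum X_j\|\ge t)\le2N\exp(-t^2/(2V+Rt))$.

\item\label{P5} \cite[Theorem 5.1]{Ta} Let $\mathcal A,\mathcal B$ be sets of
permutations. Suppose each $\sigma\in\mathcal B$ admits weights $w_i\ge0$ with
$\|w\|_2\le1$ and $\sum_{i:\sigma(i)\ne\sigma'(i)}w_i\ge t$ for all
$\sigma'\in\mathcal A$. Then $\Prob(\mathcal A)\Prob(\mathcal B)\le e^{-t^2/16}$
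under the uniform measure.
\end{enumerate}

\subsection{Profiles and their fluctuations}

\begin{definition}
A \emph{labeling} of an $N$-element set $\mI$ is a bijection $\pi:\mI\to G$.
The \emph{profile} of a real $\mI\times\mI$ matrix $a$ is
\[
 c[a](s)=\sum_{\pi i-\pi j=s}a_{ij},\qquad s\in G^*.
\]
Let $\mE$ be the space of real even functions on $G^*$ with sum zero. A
\emph{test family} consists of real symmetric matrices $(A_s)_{s\in G^*}$ of
size at most $N$ with $\sum_sA_s^2\preceq I$. We write $A(r)=\sum_sr(s)A_s$.
For a random function $Z$ on $G^*$, let $\mD(Z)$ be the supremum of
$\|A(Z)\|_{L^q}$ over all test families.
\end{definition}

The function $c$ in Theorem \ref{th:frame} is the profile of the matrix of
\emph{overlaps} $|\langle\phi_i,\phi_j\rangle|^2$. If $\bar c$ is its mean, then
$c-\bar c\in\mE$, and our task is to make this vanish. For a test family, the
Cauchy--Schwarz inequality gives
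\begin{equation}\label{eq:cs}
 \Big\|\sum_sX_s\otimes A_s\Big\|^2\le\Big\|\sum_sX_sX_s^*\Big\|,\qquad
 A(r)^2\preceq\|r\|_1\sum_s|r(s)|A_s^2 .
\end{equation}

\begin{proposition}\label{pr:count}
Let $\pi$ be prescribed on a subset of $\mI$ and uniformly random elsewhere,
and let $0\le a_{ij}\le\theta$. With high probability, for all $s\in G^*$,
\[
 |c[a](s)-\E c[a](s)|\lesssim\sqrt{\theta\ell\,\E c[a](s)}+\theta\ell .
\]
\end{proposition}

\begin{proof}
Write $f(\pi)=c[a](s)$. Each index $i$ occurs in two terms of this sum; let
$w_i$ be their total. Then $\|w\|_2^2\le4\theta f(\pi)$ and
$f(\pi)-f(\pi')\le\sum_{i:\pi i\ne\pi'i}w_i$. By \ref{P5},
$\Prob(f\le x)\Prob(f\ge y)\le\exp(-(y-x)^2/(64\theta y))$ for $0\le x<y$.
Taking $x$ or $y$ to be a median gives concentration about the median.
Integrating the tails allows us to replace the median by the mean.
\end{proof}

A \emph{quadruple} $e=(i,i';j,j')$ consists of four distinct indices. Its
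\emph{links} are the four pairs joining $\{i,i'\}$ to $\{j,j'\}$. With
$v=\delta_i-\delta_{i'}$ and $w=\delta_j-\delta_{j'}$, put
$t_e=c[vw^T+wv^T]\in\mE$. These are the directions in which we will move the
profile.

\begin{proposition}\label{pr:span}
Take $n\ge\ell^3$ disjoint subsets of $\mI$ of total size at most $N/100$, and
$Q$ quadruples in each, with no link used twice. Suppose $\nu=nQ/N\ge\ell^3$.
For uniform $\pi$, with probability at least $1-N^{-2}$, the operator
$\mathsf L=\sum_et_et_e^T$ satisfies $\mathsf L\succeq\nu I$ on $\mE$.
\end{proposition}

\begin{proof}
Reveal the labels one subset at a time, and let $X_k$ be the contribution of
the $k$th subset to $\mathsf L$. The set $R$ of labels still available has
$|R|\ge0.99N$. Let $u\in\mE$ be a unit vector, and put $u(0)=0$. For a quadruple
with labels $x,x',y,y'$,
\[
 \langle u,t_e\rangle=2\big(u(x-y)-u(x-y')-u(x'-y)+u(x'-y')\big).
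\]
If the labels were independent and uniform in $R$, the mean square of this
would be $16\|U_0\|_F^2/|R|^2$. Here $U_0$ is obtained from
$U=(u(x-y))_{x,y\in R}$ by centering rows and columns. We have
$0.98N\le\|U\|_F^2\le N$. Since $u*\one_R=-u*\one_{G\setminus R}$, we also have
$\|U\one\|_2\le N/100$. Hence
\[
 N\ge\|U_0\|_F^2\ge\|U\|_F^2-2\|U\one\|_2^2/|R|\ge0.9N.
\]
Tuples with a repeated label contribute $O(N^{-2})$ to the mean square.
Therefore $3(Q/N)I\preceq\E_{k-1}X_k\preceq O(Q/N)I$.

Next, $\|X_k\|\le16\max_sc[a](s)\le16N$, where $a$ is the indicator matrix of
the links in the $k$th subset. Conditionally on the past, Proposition
\ref{pr:count} gives $\|X_k\|\lesssim\ell+\nu/n\lesssim\nu/\ell^2$ with high
probability. Replace $X_k$ by zero when this fails. The sum of the conditional
means is still at least $2\nu I$, and the conditional variances sum to
$O(\nu^2/\ell^2)$ in norm. Apply \ref{P4} with $t=\nu$.
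\end{proof}

The next proposition splits a random profile into two parts, each of which can
be tested against the labels of a prescribed set.

\begin{proposition}\label{pr:split}
Let $\pi$ be uniform, and let $a$ be real symmetric with rows of Euclidean norm
at most $\tau$. Let $I_1,I_2\subset\mI$ be disjoint and of size at most $N/10$.
Then $c[a]=\mathrm{const}+r_1+r_2$, where $r_k\in\mE$ and
$\|A(r_k)\|_{L^q}\lesssim\ell^2\tau$ for every test family $A$, even one that
depends on $\pi|_{I_k}$.
\end{proposition}

\begin{proof}
We give all $\mI\times\mI$ matrices zero diagonal. Subtract a constant so that
the entries of $a$ sum to zero. Let $I_3=\mI\setminus(I_1\cup I_2)$. Define a
symmetric matrix $a^{(2)}$ as follows. It equals $a$ on $I_1\times I_1$, equals
$|I_3|^{-1}\sum_{j'\notin I_1}a_{ij'}$ at $(i,j)\in I_1\times I_3$, and
vanishes on the rows in $I_2$. On $I_3\times I_3$ it is the constant that makes
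its total sum zero. Put $a^{(1)}=a-a^{(2)}$ and $r_k=c[a^{(k)}]$. Each $a^{(k)}$
vanishes on $I_k\times I_k$, has total sum zero, and has row sums zero on
$I_k$.

Fix $k$. Put $f_j=-(N-|I_k|-2)^{-1}\sum_{i\notin I_k}a^{(k)}_{ij}$ for
$j\notin I_k$, and $f_j=0$ on $I_k$. As $\sum f_j=0$, adding $f_i+f_j$ to
$a^{(k)}_{ij}$ does not change the profile. Call the result $a$ again. All
averages and constants introduced above are $O(\tau/\sqrt N)$. Thus the rows of
$a$ have norm $O(\tau)$, it vanishes on $I_k\times I_k$, and
\begin{equation}\label{eq:rows}
 \sum_{i\notin I_k}a_{ij}=0\qquad\text{for every }j.
\end{equation}

Set $A_0=0$, replace $A_s$ by $(A_s+A_{-s})/2$, and subtract the average over
$G$. This preserves $A(r_k)$ and the bound $\sum A_s^2\preceq I$. Now
$\sum_{s\in G}A_s=0$. Let $J$ contain each index outside $I_k$ independently
with probability $1/2$. Then
\[
 A(r_k)=4\,\E_J\sum_{i\in J}M_{i,\pi i},\qquad
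 M_{i,z}=\sum_{j\notin J}a_{ij}A_{z-\pi j}.
\]
By Jensen's inequality it suffices to bound the inner sum. Put
\[
 \theta=\max_{i,\,\chi\ne1}\Big|\sum_{j\notin J}a_{ij}\chi(\pi j)\Big|.
\]
By \ref{P3}, $\|\theta\|_{L^q}\lesssim\ell\tau$. By Plancherel's theorem,
$\sum_{z\in G}M_{i,z}^2\preceq\theta^2I$ for each $i$. Condition on $J$ and on
the labels outside $J$; this fixes $A$. By \ref{P3}, the inner sum deviates
from its conditional mean by $O(\ell\theta)$ in $L^q$.

With $\beta_j=\sum_{i\in J}a_{ij}$, the conditional mean is
$|J|^{-1}\sum_{z\in\pi J}\sum_{j\notin J}\beta_jA_{z-\pi j}$. By \eqref{eq:cs}
and Plancherel's theorem, its norm is at most
\[
 |J|^{-1}\|\beta\|_2\max_{\chi\ne1}\Big|\sum_{i\in J}\chi(\pi i)\Big|.
\]
Given $J$, this is $O(\ell\|\beta\|_2/\sqrt{|J|})$ in $L^q$, again by \ref{P3}.
By \eqref{eq:rows} and \ref{P2}, $\max_j|\beta_j|$ is $O(\sqrt\ell\,\tau)$ in
$L^q$. Finally, $|J|\ge N/4$ outside an event of probability exponentially
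small in $N$. On that event we use $\|\beta\|_2\lesssim\tau\sqrt{N|J|}$.
\end{proof}

We also need signs with prescribed small correlations, for which we use the
rounding procedure of Charikar and Wirth \cite{CW}. Let $\xi$ be a centered
Gaussian vector of length at most $N$, whose covariance $\Sigma\preceq2I$ has
unit diagonal. Let $h_\alpha$ be the point of $[-1,1]$ nearest to
$\xi_\alpha/\ell^2$. Given $\xi$, choose independent signs $\varepsilon_\alpha$
with means $h_\alpha$. We call $\varepsilon$ a \emph{$\Sigma$-sign vector}.

An array $(g_{\alpha\beta})$ of real functions on $G^*$ with
$g_{\alpha\alpha}=0$ is \emph{$M$-regular}, for $M\ge1$, if:
\begin{itemize}
\item $\|g_{\alpha\beta}\|_1\lesssim1$, and each row and column has $O(M)$
nonzero members;
\item $\sum_{\alpha,\beta}|g_{\alpha\beta}(s)|\lesssim M$ for all $s$;
\item $\sum_\alpha|g_{\alpha\beta}(s)|\lesssim1$ for all $\beta,s$, or the same
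holds with $\alpha,\beta$ exchanged.
\end{itemize}
Multiplying the members by bounded scalars preserves regularity.

\begin{proposition}\label{pr:signs}
For a $\Sigma$-sign vector, scalars $\theta_\alpha$ and an $M$-regular array,
\[
 \Big\|\sum_\alpha\theta_\alpha\varepsilon_\alpha\Big\|_{L^q}
 \lesssim\sqrt\ell\,\|\theta\|_2,\qquad
 \mD\Big(\sum_{\alpha,\beta}(\varepsilon_\alpha\varepsilon_\beta
 -\E\varepsilon_\alpha\varepsilon_\beta)g_{\alpha\beta}\Big)\lesssim\ell\sqrt M .
\]
\end{proposition}

\begin{proof}
Write $\varepsilon=h+\eta$. The Gaussian tail bound gives
$\|h_\alpha-\xi_\alpha/\ell^2\|_{L^{2q}}\le e^{-\ell^2}$, so replacing $h$ by
$\xi/\ell^2$ causes a negligible error below. The first claim now follows from
\ref{P2}, applied conditionally on $\xi$ for the part $\eta$.

Fix a test family. Put $B_{\alpha\beta}=A(g_{\alpha\beta})$ and
$B(x,y)=\sum x_\alpha y_\beta B_{\alpha\beta}$. Let $\gamma,\gamma'$ be
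independent standard Gaussian vectors. We claim that each of
\[
 B(\eta,\eta),\quad B(h,\eta),\quad B(\eta,h),\quad B(h,h)-\E B(h,h)
\]
has $L^q$ norm $O(1+\|B(\gamma,\gamma')\|_{L^q})$. For the first, condition on
$\xi$ and use decoupling \cite[Theorem 8.11]{FR}, which replaces one $\eta$ by
an independent copy at the cost of a factor $4$. Symmetrization and contraction
then replace both vectors by Gaussians. In the next two terms, these last two
steps replace $\eta$ by a Gaussian vector independent of $\xi$. We may then
replace $\xi$ by $\sqrt2\gamma$, by Jensen's inequality and $\Sigma\preceq2I$.
For the fourth, take an independent copy $\xi'$ and use
\[
 B(\xi,\xi)-B(\xi',\xi')=\tfrac12B(\xi+\xi',\xi-\xi')+\tfrac12B(\xi-\xi',\xi+\xi'),
\]
where $\xi+\xi'$ and $\xi-\xi'$ are independent. This proves the claim.

Applying \ref{P2} twice gives
\[
 \|B(\gamma,\gamma')\|_{L^q}\lesssim\ell\max\Big\{
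 \Big\|\sum_{\alpha,\beta}B_{\alpha\beta}^2\Big\|^{1/2},\
 \big\|(B_{\alpha\beta})_{\alpha,\beta}\big\|\Big\}.
\]
The first term is $O(\sqrt M)$ by \eqref{eq:cs}. The block matrix in the second
is $\sum_sX_s\otimes A_s$, with $X_s=(g_{\alpha\beta}(s))_{\alpha,\beta}$. After
transposing if necessary, the absolute row sums of $\sum_sX_sX_s^T$ are at most
\begin{equation}\label{eq:schur}
 \max_\alpha\sum_{s,\beta}|g_{\alpha\beta}(s)|\sum_{\alpha'}|g_{\alpha'\beta}(s)|
 \lesssim M .
\end{equation}
By \eqref{eq:cs}, the second term is $O(\sqrt M)$ as well.
\end{proof}

\subsection{Sparse completion to a tight frame}

The adjustable vectors of our frames will live on small disjoint sets of
coordinates of $\C^K$, called \emph{units}. The other vectors, called
\emph{fillers}, come from a randomized form of spectral tetris with Fourier
blocks \cite{CFHWZ}.

\begin{proposition}\label{pr:fill}
Suppose the units have size at most $u$ and cover at most $K/10$ coordinates.
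Let $m\ge\ell^3$ be an integer with $400u^2m^2\le K$. Let $D$ be diagonal with
integer trace and entries in $[L/2,L]$, equal to $L$ outside the units. Then
there are $\Tr D$ unit vectors $\psi$ with $\sum\psi\psi^*=D$ such that:
\begin{enumerate}
\item each $\psi$ has at most $2m$ nonzero entries, at most one in each unit,
and $|\psi(j)|^2\le8/m$;
\item distinct vectors have overlap $O(\ell^2/m)$;
\item for two vectors $\psi,\psi'$, at most one pair $j\ne j'$ in a common unit
has $\psi(j)\psi'(j')\ne0$, and if there is such a pair, the supports of $\psi$
and $\psi'$ are disjoint.
\end{enumerate}
\end{proposition}

\begin{proof}
Arrange the positions $1,\dots,K$ on a cycle, and call two positions
\emph{near} if their distance is at most $4m$. Place the coordinates of the
units, one at a time, at even positions. When placing a coordinate of a unit
$U$, avoid positions near $U$, and positions near any unit already near $U$.
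This excludes at most $(9mu)^2<K/4$ positions, so a free one exists. Put the
other coordinates in the remaining positions. No two coordinates of a unit are
near, and no two units are joined by two disjoint near pairs. Hence vectors
supported on arcs of at most $2m$ positions satisfy (iii) and the support
conditions in (i).

Let $t=\max\{1,\lfloor L/4\rfloor\}$. Going $t$ times around the cycle, lay down
consecutive intervals of lengths $D_{jj}/t$. These lengths lie in $[1,8]$, and
any two consecutive ones sum to at least $3$. Cut the resulting interval
$[0,\Tr D]$ into segments of integer lengths $M\in[m,2m)$. A segment meets at
most $2M/3+3\le M$ intervals, which belong to distinct coordinates $j$. Let
$w_j$ be the lengths of these intersections. Choose a random injection
$j\mapsto r_j\in\Z_M$ and random signs $\epsilon_j$, independently for each
segment, and put
\[
 \psi_y(j)=\epsilon_j\sqrt{w_j/M}\,e^{2\pi ir_jy/M},\qquad y\in\Z_M.
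\]
These are unit vectors with $\sum_y\psi_y\psi_y^*=\operatorname{diag}(w_j)$, and
they satisfy (i). With positive probability, all inner products of distinct
vectors are $O(\ell/\sqrt m)$. This follows from \ref{P3} within a segment and
from \ref{P2} between segments.
\end{proof}

\section{Equidistant fusion frames for small $N/K$}\label{sec:small}

We prove Theorem \ref{th:frame} for $L\le\ell^{1000}$. In this range
\eqref{eq:spec} follows from tightness. Put
\[
 \Lambda=\lceil L\ell\rceil,\qquad \rho=\Lambda^{-6},\qquad k=\Lambda^{62},
 \qquad p=\frac1{2k},\qquad m=k^5 .
\]
These numbers and their reciprocals are at most $\ell^{O(1)}$.

\subsection{A graph with prescribed differences}

By Hoeffding's inequality, a random set $H\subset G^*$ of size $\Lambda^6$
satisfies, with positive probability, $|\sum_{h\in H}\chi(h)|\le|H|/2$ for all
$\chi\ne1$; compare \cite{AR}. Fix such a set, and let $\mu$ and $\check\mu$ be
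the uniform probability measures on $H$ and $-H$. On functions with sum zero,
convolution with $\delta_0-\mu$ has an inverse whose norm for
$\|\cdot\|_\infty$ is at most
$\sum_{j\ge0}\min\{1,\sqrt N2^{-j}\}\lesssim\ell$. The same holds for
$\check\mu$. Thus each $v\in\mE$, extended by $v(0)=0$, determines linearly a
real function $u$ on $G$ with
\begin{equation}\label{eq:green}
 u*(\delta_0-\mu)*(\delta_0-\check\mu)=v,\qquad
 \|u\|_\infty\lesssim\ell^2\|v\|_\infty .
\end{equation}
Also fix $X\subset G$ such that
\begin{equation}\label{eq:pseudo}
 \#\{y:y+F\subset X\}=\rho^{|F|}N+O(\sqrt{N\ell})
 \qquad\text{whenever }1\le|F|\le5.
\end{equation}
A random set of density $\rho$ works, by the bounded differences inequality.

A \emph{twin} is an ordered pair $\alpha=(\alpha^+,\alpha^-)$ of distinct
points. Call $(s,h,h')\in G\times H\times H$ \emph{proper} if
$F=\{0,h',s,s+h\}$ has four elements. An \emph{edge of type} $(s,h,h')$ joins
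two twins of the form $(y+s,y+s+h)$ and $(y,y+h')$.

\begin{proposition}\label{pr:graph}
There is a graph on a family of disjoint twins in $X$ whose edges consist of
exactly one edge for each proper type. The twins fall into groups of at most
$2k$, no edge joins different groups, and all degrees are at most $k$. If
$\deg x$ is the degree of the twin containing $x$, or zero if there is none,
then
\begin{equation}\label{eq:deg}
 \sum_{x\in X}\deg x\cdot\one_X(x+s_0)\lesssim\Lambda^{-6}|H|^2N
 \qquad\text{for all }s_0\in G^*.
\end{equation}
\end{proposition}

\begin{proof}
For each $(h,h')$ perform $\lceil8\rho^{-4}N\ell/k^2\rceil$ rounds. In a round,
draw $x_1,\dots,x_k,y_1,\dots,y_k$ independently and uniformly from $G$, and
form the twins $(x_i,x_i+h)$ and $(y_j,y_j+h')$. Discard the round if the $4k$
points, or the $k^2$ differences $x_i-y_j$, are not distinct. Otherwise keep,
as a new group, the twins that consist of unused points of $X$. Join a kept
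twin $(x_i,x_i+h)$ to a kept twin $(y_j,y_j+h')$ if the type $(x_i-y_j,h,h')$
has no edge yet.

There are at most $N$ rounds, and they use at most $\rho^4N/16$ points. Consider
a proper type without an edge at the start of one of its rounds. By
\eqref{eq:pseudo}, at least $\rho^4N/2$ values of $y$ place $y+F$ in the unused
part of $X$. For each of them, the probability that the type receives its edge
there lies between $k^2/(2N^2)$ and $k^2/N^2$. Indeed, given $x_i=y+s$ and
$y_j=y$, the round is discarded with probability $O(k^4/N)$. So the type
receives an edge in this round with probability at least $\rho^4k^2/(4N)$. It
never receives one with probability at most $N^{-2}$.

The left side of \eqref{eq:deg} counts pairs of an edge and one of its four
points $x$ with $x+s_0\in X$. Call these pairs bad. Only $O(|H|N)$ types have
$s_0\in F-F$. For any other type, \eqref{eq:pseudo} with five points shows that
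the expected number of its bad pairs created in a round is at most $32\rho$
times the probability that it receives its edge in that round. For these
types, the number of bad pairs minus $32\rho$ times the number of edges is
therefore a supermartingale with increments $O(k^2)$. By Azuma's inequality it
ends below $O(k^2\sqrt{N\ell})$ with high probability. There are at most
$|H|^2N$ types and $\rho=|H|^{-1}=\Lambda^{-6}$, so a union bound finishes the
proof.
\end{proof}

\subsection{Construction and equidistance}

\begin{proof}[Proof of Theorem \ref{th:frame} for $L\le\ell^{1000}$]
Give each twin $\alpha$ two coordinate vectors $e_\alpha,f_\alpha$ of $\C^K$.
The coordinates of each group form a unit. Give each remaining $x\in X$ a unit
of one coordinate, and let $\phi_x$ be that coordinate vector. This uses
$|X|\le K/10$ coordinates. Apply Proposition \ref{pr:fill} with $D=L-1$ on the
units, and label the $N-|X|$ fillers by $G\setminus X$ uniformly at random.

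Let $v\in\mE$ satisfy $\|v\|_\infty\le\Lambda^{-5}$. The function $u$ in
\eqref{eq:green} then has $\|u\|_\infty\le\eta$, for a fixed
$\eta=O(\ell^2\Lambda^{-5})$. Define a symmetric matrix $E$ as follows. For
each edge $\alpha\beta$ of type $(s,h,h')$, put $p$ at $(e_\alpha,e_\beta)$ and
$pu(s)$ at $(f_\alpha,f_\beta)$. All other entries are zero, so $\|E\|\le1/2$.
Use the vectors
\[
 \phi_{\alpha^\pm}=(I+E)^{1/2}\,\frac{e_\alpha\pm f_\alpha}{\sqrt2},
 \qquad\text{and}\qquad
 \Big(I-\frac E{L-1}\Big)^{1/2}\psi\quad\text{for each filler }\psi.
\]
They have norm one, since $\psi^*E\psi=0$ by Proposition \ref{pr:fill}(i). They
have at most $8km$ nonzero entries. Their frame operator is $LI$, because on
the units it equals $(I+E)+((L-1)I-E)$.

Put $\omega=p^2|H|^2$. We claim that, for a suitable labeling of the fillers,
\begin{equation}\label{eq:small}
 c(s)=\mathrm{const}+\omega\big(v(s)+O(\Lambda^{-6})\big)
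 \qquad\text{uniformly in $s$ and $v$.}
\end{equation}

\textit{Pairs within $X$.} The only nonzero overlaps come from edges. An edge
of type $(s,h,h')$ contributes $p^2(1+u(s))^2/4$ at the differences $s$ and
$s+h-h'$, and $p^2(1-u(s))^2/4$ at $s+h$ and $s-h'$. It contributes the same at
their negatives. If we sum over all triples, proper or not, \eqref{eq:green}
gives $\omega(2+v+O(\eta^2))$. Each $(h,h')$ has at most four improper triples,
and they affect only points of $\{0,\pm h\}+\{0,\pm h'\}$. A given nonzero point
lies in this set for $O(|H|)$ pairs $(h,h')$. The improper triples therefore
account for $O(\omega/|H|)$.

\textit{Pairs involving a filler, at $v=0$.} By tightness, the overlaps of
$\phi_x$, $x\in X$, with the fillers sum to $\beta_x=L-1-\frac12p^2\deg x$.
Write $Y=G\setminus X$. The expected profile of these pairs is
\[
 \frac1{|Y|}\sum_{x\in X}\beta_x\big(\one_Y(x+s)+\one_Y(x-s)\big)
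 +\Theta\,\frac{|Y\cap(Y+s)|}{|Y|(|Y|-1)},
\]
where $\Theta\le LN$ is the total overlap between distinct fillers. By
\eqref{eq:pseudo} and \eqref{eq:deg}, this is constant up to
$O(L\sqrt{\ell/N}+\omega\Lambda^{-6})$. It is $O(L)$, and each overlap involved
is $O(\ell^2/m)$. By Proposition \ref{pr:count}, the profile is within
$O(\sqrt{L\ell^3/m})=O(p^2)$ of its expectation with high probability.

\textit{Dependence of these pairs on $v$.} Let $\Gamma$ be the adjacency matrix
of the graph and $M=\sum_{j\ge1}(p\eta\Gamma)^j$. Since $\|p\eta\Gamma\|\le1/2$
and $\Tr\Gamma=0$,
\[
 \|M\|_F^2+\Tr M\lesssim\|p\eta\Gamma\|_F^2\lesssim\omega\eta^2N.
\]
The function $g(x)=\sqrt{1+x}\sqrt{1-x/(L-1)}$ has bounded Taylor coefficients.
The matrix $g(E)$ preserves the units and does not mix $e$- and
$f$-coordinates. Its $e$-part does not depend on $v$, and the
$(f_\alpha,f_\beta)$ entry of $g(E)-I$ is $O(M_{\alpha\beta})$. Hence the overlap
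of $\phi_{\alpha^\pm}$ with a filler $\psi$ varies only if $\psi$ meets the unit
of $\alpha$ in some coordinate $f_\beta$. It then differs from its value at
$v=0$ by
\[
 O\big(M_{\alpha\beta}^2+\one_{\alpha=\beta}M_{\alpha\alpha}\big)|\psi(f_\beta)|^2 .
\]
Two modified fillers have inner product $\psi^*\psi'-\psi^*E\psi'/(L-1)$. By
Proposition \ref{pr:fill}(iii), their overlap is either constant or changes by
at most $M_{\alpha\beta}^2|\psi(f_\alpha)\psi'(f_\beta)|^2$, for a single edge
$\alpha\beta$. All these changes are thus bounded by one nonnegative matrix
$a'$, independent of $v$, with entries $O(1/m)$ and total sum
$O(L^2\omega\eta^2N)$. By Proposition \ref{pr:count}, with high probability
$c[a']\lesssim L^2\omega\eta^2+\ell/m\lesssim\omega\Lambda^{-6}$.

This proves \eqref{eq:small}. The continuous map $v\mapsto v-(c-\bar c)/\omega$
therefore sends the compact convex set
$\{v\in\mE:\|v\|_\infty\le\Lambda^{-5}\}$ into itself. By Brouwer's theorem it
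has a fixed point, at which $c=\bar c$.
\end{proof}

\section{Equidistant fusion frames for large $N/K$}\label{sec:large}

Now let $L>\ell^{1000}$ and $K\ge\ell^{1000}$. There may be too few coordinates
to give each adjustable vector its own. Instead we use a sequence of
\emph{stages}. Each stage cancels the current error in expectation and leaves a
smaller one. A \emph{final part} then removes what remains. Put
\[
 d=\lceil\ell^{160}\rceil,\quad n=d\Big\lfloor\frac K{d\ell^2}\Big\rfloor,\quad
 b_1=\Big\lfloor\frac L{10}\Big\rfloor,\quad
 b_2=\Big\lfloor\frac L{\ell^{44}}\Big\rfloor,\quad T=\lfloor\ell\rfloor .
\]
A stage has parameters $(b,\rho)$. There are two \emph{leading} stages with
parameters $(b_1,1-\ell^{-11})$, and $T$ \emph{later} stages with parameters
$(b_2,\ell^{-t})$, $1\le t\le T$. Each stage, and the final part, has its own
$n/d$ units of size $2d$. Within a unit, we denote the coordinate vectors by
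$e_1,\dots,e_d,f_1,\dots,f_d$. We first index the frame by an abstract set $\mI$.

\subsection{Definition of the frame}

\textit{A stage.} To every $f$-coordinate attach a \emph{block} of $2b$ twins of
indices, $b$ left and $b$ right. The stage has $n$ blocks. An \emph{edge} joins
a left and a right twin of one block, and we regard it as a quadruple. Given
sign vectors $\varepsilon^1,\dots,\varepsilon^d$ indexed by the twins of the
stage, a twin $\alpha$ attached to $f_i$ carries the unit vectors
\[
 \phi_{\alpha^\pm}=\sqrt{1-\rho}\,f_i\pm\sqrt{\rho/d}\,
 \sum_{j=1}^d\varepsilon^j_\alpha e_j .
\]
Let $z=\lfloor b/d^2\rfloor$. For each unit and each $j<k$, add two index sets
$J^\pm_{jk}$ of size $z$, with union $J_{jk}$. The indices in $J^\pm_{jk}$ carry
$(e_j+\zeta^{\pm1}e_k)/\sqrt2$, where
\begin{equation}\label{eq:zeta}
 |\zeta|=1,\qquad
 \re\zeta=-\frac{2\rho}{dz}\sum_{\alpha\text{ in the unit}}
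 \varepsilon^j_\alpha\varepsilon^k_\alpha .
\end{equation}
We will choose the signs so that such a $\zeta$ exists. The frame operator of
the stage is then diagonal. Its entries are $4b(1-\rho)$ and $4b\rho+(d-1)z$,
both at most $L/2$.

\textit{The final part.} Each unit carries the $2d^2$ vectors
$(e_j\pm f_k)/\sqrt2$, together with $b_2$ orthonormal bases of the form
\[
 \{e^\Omega e_j,\ e^\Omega f_k\},\qquad
 \Omega=\sum_{j,k}\theta_{jk}(f_ke_j^T-e_jf_k^T).
\]
Each basis has its own real parameters $\theta_{jk}$. The frame operator on the
unit is $(b_2+d)I$. To each parameter we associate the quadruple of indices of
$e^\Omega e_j$, $e^\Omega f_k$, $(e_j+f_k)/\sqrt2$, $(e_j-f_k)/\sqrt2$.

\textit{The fillers.} The units cover $2n(T+3)\le K/10$ coordinates.
Proposition \ref{pr:fill}, with $u=2d$ and $m=d$, completes the family to $N$
unit vectors with frame operator $LI$. Each has at most $2d$ nonzero entries,
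and the fillers do not depend on the signs or on $\theta$.

We now compute the overlaps at $\theta=0$. For coordinates $x,y$, let
$\Pi^{xy}=(\phi_i(x)\overline{\phi_i(y)})_{i\in\mI}$. The overlap matrix is
\[
 \sum_{x,y}\big(\re\Pi^{xy}(\re\Pi^{xy})^T+\im\Pi^{xy}(\im\Pi^{xy})^T\big).
\]
A term depends on the signs only if $x\ne y$ lie in one unit of a stage, and
then $\Pi^{xy}$ vanishes on the fillers. Put
$v_\alpha=\delta_{\alpha^+}-\delta_{\alpha^-}$ and
$w_\alpha=\delta_{\alpha^+}+\delta_{\alpha^-}$. The pair $\{f_i,e_j\}$
contributes
\[
 \frac{2\rho(1-\rho)}d\sum_{\alpha,\beta\text{ in the block}}
 \varepsilon^j_\alpha\varepsilon^j_\beta\,v_\alpha v_\beta^T .
\]
With $\upsilon=\one_{J^+_{jk}}-\one_{J^-_{jk}}$, equation \eqref{eq:zeta} shows
that the pair $\{e_j,e_k\}$ contributes
\begin{gather*}
 \frac12\upsilon\upsilon^T+\frac{2\rho^2}{d^2}\sum_{\alpha,\beta\text{ in the unit}}
 \varepsilon^j_\alpha\varepsilon^j_\beta\varepsilon^k_\alpha\varepsilon^k_\beta\,
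 Q^{jk}_{\alpha\beta},\\
 Q^{jk}_{\alpha\beta}=\Big(w_\alpha-\frac{\one_{J_{jk}}}z\Big)
 \Big(w_\beta-\frac{\one_{J_{jk}}}z\Big)^T-\frac{\upsilon\upsilon^T}{z^2}.
\end{gather*}

Let $\kappa$ be the value of $\E\varepsilon_\alpha\varepsilon_\beta$ for a
$\Sigma$-sign vector with $\Sigma_{\alpha\beta}=1/(\ell\sqrt b)$. Then
$\kappa=(1+o(1))\ell^{-5}b^{-1/2}$. The \emph{variable part} of the stage is
\begin{align}
 V={}&\frac{2\rho(1-\rho)}d\sum_j
 \sum_{\substack{\alpha\ne\beta\\\text{same block}}}
 \varepsilon^j_\alpha\varepsilon^j_\beta\,c[v_\alpha v_\beta^T]\notag\\
 &+\frac{2\rho^2}{d^2}\sum_{j<k}
 \sum_{\substack{\alpha\ne\beta\\\text{same unit}}}
 \big(\varepsilon^j_\alpha\varepsilon^j_\beta\varepsilon^k_\alpha\varepsilon^k_\beta
 -\kappa^2\one_{\alpha\beta\text{ is an edge}}\big)\,c[Q^{jk}_{\alpha\beta}].
 \label{eq:V}
\end{align}
It lies in $\mE$, since the sums are symmetric in $\alpha,\beta$ and each matrix
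in them has total sum and trace zero. At $\theta=0$ we have
\begin{equation}\label{eq:total}
 c=c[a^0]+\sum_{\text{stages}}V,
\end{equation}
where the symmetric matrix $a^0$ collects all remaining terms. It depends
neither on the signs nor on the labeling.

We next bound the rows of $a^0$, using $b\kappa^2\le1$. Within a unit of a
stage, an entry is $O(1/d)$ with three exceptions. It is
$(1-\rho)^2+O(1/d)$ for different twins of one block. It is $O(1)$ within a
twin. It is also $O(1)$ between sets $J_{jk}$ that share a coordinate, which
gives at most $4dz$ entries in a row. So a stage contributes
$O((1-\rho)^2\sqrt b+\sqrt{b/d})$ to a row norm. The final part contributes
$O(\sqrt{b_2})$. Entries between different units vanish. Entries involving a
filler are true overlaps of size $O(\ell^2/d)$, and sum to at most $L$ in each
row. Altogether,
\begin{equation}\label{eq:tau}
 \text{every row of $a^0$ has Euclidean norm }O(\ell^{-22}\sqrt L).
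\end{equation}

\subsection{Choice of the labels}

A uniform labeling has the following three properties with probability
$1-o(1)$.

\begin{enumerate}[label={\upshape(\alph*)}]
\item\label{La} The edges of each stage satisfy $\mathsf L\succeq\nu I$ on
$\mE$, with $\nu=nb^2/N$. The quadruples of the final part satisfy
$\mathsf L\succeq I$. This is Proposition \ref{pr:span}; for the final part,
$(n/d)b_2d^2/N\gtrsim\ell^{114}$.

\item\label{Lb} In each stage, for all $j<k$ and $s\in G^*$, the number of
ordered pairs of indices with label difference $s$ is as follows. It is $O(b)$
for twin indices of one block, and $O(bd)$ for twin indices of one unit. It is
$O(z)$ for a twin index and an element of $J_{jk}$ of the same unit, and
$O(z^2/(bd))$ for two elements of the same $J_{jk}$. Each count is summed over
all units of the stage. Since $nb\le N$, the expectations satisfy these bounds.
The bounds exceed $\ell$, so Proposition \ref{pr:count} applies.

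\item\label{Lc} Let $\Delta_i=\phi_i\phi_i^*$ for a filler. For any other index,
let $\Delta_i$ be the diagonal part of $\phi_i\phi_i^*$ at $\theta=0$, which does
not depend on the signs. For all $\chi\ne1$ and all sets $J^\pm_{jk}$,
\[
 \Big\|\sum_i\chi(\pi i)\Delta_i\Big\|\lesssim\ell\sqrt L,\qquad
 \Big|\sum_{i\in J^\pm_{jk}}\chi(\pi i)\Big|\lesssim\ell\sqrt z .
\]
This follows from \ref{P3}, since $\sum\Delta_i^2\preceq\sum\Delta_i=LI$.
\end{enumerate}

Under \ref{Lb}, the array $c[v_\alpha v_\beta^T]$ in \eqref{eq:V} is $b$-regular.
So is the symmetric array of the functions $t_e$ on the edges. For fixed
$j<k$, the array $c[Q^{jk}_{\alpha\beta}]$ is a sum of four $bd$-regular arrays,
coming from
\[
 w_\alpha w_\beta^T,\qquad -\frac{w_\alpha\one_{J_{jk}}^T}z,\qquad
 -\frac{\one_{J_{jk}}w_\beta^T}z,\qquad
 \frac{\one_{J_{jk}}\one_{J_{jk}}^T-\upsilon\upsilon^T}{z^2}.
\]
Indeed, a unit has $2bd$ twins, so the first two regularity conditions follow
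from the definitions and \ref{Lb}. For the last array, the third condition
also follows from \ref{Lb}. For all the others, it holds because one index and
the difference $s$ determine the other index.

For a stage satisfying \ref{La} and for $r\in\mE$, define a symmetric matrix
$W(r)$ on its twins. Its entry on an edge $e$ is
$W_e=\langle\mathsf L^{-1}r,t_e\rangle$, and its other entries are zero. Then
$\sum_eW_et_e=r$. Put $\omega=2\rho(1-\rho)\kappa$. We call $r$
\emph{admissible} for the stage if
\[
 \max_e|W_e|\le\omega\qquad\text{and}\qquad\|W(r)\|\le\omega\sqrt b .
\]

Each $W_e$ is $8/\nu$ times $A(r)$ for a scalar test family $A$, because
$\|\mathsf L^{-1}t_e\|_2\le8/\nu$. Similarly, let $X_s$ be the symmetric matrix
with entries $t_e(s)$. Then $\|\sum X_s^2\|\lesssim b$ by \eqref{eq:schur}, so
$W(r)=\sum_s(\mathsf L^{-1}r)(s)X_s$ is $O(\sqrt b/\nu)$ times $A(r)$ for a test
family $A$. These families depend only on the labels of the twins of the
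stage. By Markov's inequality, a random $r$ is admissible with probability
$1-o(1)$ as soon as, for these families,
\begin{equation}\label{eq:cap}
 \|A(r)\|_{L^q}\lesssim\frac{\omega\nu}\ell
 \asymp\frac{\rho(1-\rho)b^{3/2}}{\ell^8L}\asymp
 \begin{cases}
 \ell^{-19}\sqrt L&\text{for a leading stage},\\
 \ell^{-t-74}\sqrt L&\text{for the $t$th later stage}.
 \end{cases}
\end{equation}

Apply Proposition \ref{pr:split} to $a^0$, with $I_1,I_2$ the sets of twin
indices of the two leading stages. By \eqref{eq:tau},
\begin{equation}\label{eq:r12}
 c[a^0]=\mathrm{const}+r_1+r_2,\qquad
 \|A(r_k)\|_{L^q}\lesssim\ell^{-20}\sqrt L .
\end{equation}
Here we use the test families of the $k$th leading stage, set to zero if
\ref{La} fails for that stage. In view of \eqref{eq:cap}, we can now \emph{fix}
a labeling that satisfies \ref{La}--\ref{Lc} and makes $r_k$ admissible for the
$k$th leading stage, $k=1,2$.

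\subsection{Equidistance and block coherence}

\begin{proposition}\label{pr:stage}
Let $r\in\mE$ be admissible for a stage. There is a random choice of its signs,
and an event of probability $1-o(1)$, with these properties.
\begin{enumerate}
\item On the event, \eqref{eq:zeta} is solvable, and
$|\sum_i\chi(\pi i)\Pi^{xy}_i|\lesssim\ell\sqrt L$ for all $\chi\ne1$ and all
coordinates $x\ne y$ in a unit of the stage.
\item If $Z=r+V$ on the event and $Z=0$ elsewhere, then
$\mD(Z)\lesssim\rho\,\ell^2\sqrt{b/d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose independent signs $S_e$ on the edges, with $\E S_e=-W_e/\omega$. Let $S$
be the corresponding symmetric matrix. We have $\|\E S\|\le\sqrt b$, so \ref{P2}
gives $\|S\|\le\ell\sqrt b$ with high probability. We include this in our event.
Given such an $S$, let $\varepsilon^1,\dots,\varepsilon^d$ be independent
$\Sigma$-sign vectors for $\Sigma=I+S/(\ell\sqrt b)$. The truncation defining
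them is an odd function, so
$\E[\varepsilon^j_\alpha\varepsilon^j_\beta\mid S]=\kappa S_{\alpha\beta}$ for
$\alpha\ne\beta$.

Since $S_e^2=1$, the second sum in \eqref{eq:V} has conditional mean zero.
Therefore
\[
 r+\E[V\mid S]=\omega\sum_e(S_e-\E S_e)t_e .
\]
By \ref{P2}, \eqref{eq:cs} and regularity, the $\mD$-norm of the right side is
$O(\omega\sqrt{\ell b})=O(\rho)$.

Now condition on $S$, and put
$Y^j_{\alpha\beta}=\varepsilon^j_\alpha\varepsilon^j_\beta-\kappa S_{\alpha\beta}$.
By Proposition \ref{pr:signs} and \ref{P1}, the centered first line of
\eqref{eq:V} has $\mD$-norm
\[
 \lesssim\frac\rho d\cdot\sqrt{\ell d}\cdot\ell\sqrt b\le\rho\,\ell^2\sqrt{b/d}.
\]
The coefficient in the second line equals
\[
 Y^j_{\alpha\beta}Y^k_{\alpha\beta}
 +\kappa S_{\alpha\beta}\big(Y^j_{\alpha\beta}+Y^k_{\alpha\beta}\big).
\]
For fixed $j<k$, condition also on $\varepsilon^k$. Proposition \ref{pr:signs}
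shows that
$D_{jk}=\sum_{\alpha\ne\beta}Y^j_{\alpha\beta}Y^k_{\alpha\beta}c[Q^{jk}_{\alpha\beta}]$
has $\mD$-norm $O(\ell\sqrt{bd})$. Given $\varepsilon^k$, the $D_{jk}$ with $j<k$
are independent and centered. Moreover, the sums $\sum_{j<k}D_{jk}$ are
martingale differences in $k$. Using \ref{P1} twice, these terms contribute
\[
 \lesssim\frac{\rho^2}{d^2}\cdot\ell d\cdot\ell\sqrt{bd}=\rho^2\ell^2\sqrt{b/d}.
\]
For the terms containing $\kappa$, Proposition \ref{pr:signs} and the triangle
inequality give $O(\rho^2\kappa\ell\sqrt{bd})=O(\rho\sqrt d)$. As $b\ge d^2$,
this proves (ii).

For (i) use the linear estimate in Proposition \ref{pr:signs}, conditioning on
$\varepsilon^k$ where products of signs occur. With probability $1-o(1)$, all
sums in \eqref{eq:zeta} are $O(\ell\sqrt{bd})=o(dz)$. In the same way, the twins
contribute $O(\ell\sqrt b)$ to every sum $\sum_i\chi(\pi i)\Pi_i^{xy}$. The sets
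$J^\pm_{jk}$ contribute $O(\ell\sqrt z)$ by \ref{Lc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:frame} for $L>\ell^{1000}$]
Apply Proposition \ref{pr:stage} to the leading stages, with inputs $r_1$ and
$r_2$. The sum of the two outputs has $\mD$-norm $O(\ell^{-78}\sqrt L)$. By
\eqref{eq:cap}, we can fix an outcome in both events for which this sum is
admissible for the first later stage.

In general, the $t$th later stage turns an admissible input into an output of
$\mD$-norm $O(\ell^{-t-78}\sqrt L)$. The next stage only requires
$O(\ell^{-t-75}\sqrt L)$. So we can fix the signs one stage after another, each
time inside the event of Proposition \ref{pr:stage} and with an output
admissible for the next stage. The last output $Z$ has
$\mD(Z)\le\ell^{-T}N$. Testing its values one at a time, we can fix it with
$\|Z\|_2\le N^{-4}$. By \eqref{eq:total} and \eqref{eq:r12}, we now have
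$c-\bar c=Z$ at $\theta=0$.

It remains to choose $\theta$. To first order, the overlap of $e^\Omega e_j$ with
$(e_j\pm f_k)/\sqrt2$ is $\frac12\pm\theta_{jk}$, and that of $e^\Omega f_k$ is
$\frac12\mp\theta_{jk}$. All other overlaps have derivative zero at $\theta=0$.
For the fillers, this is because they meet a unit in at most one coordinate.
Indexing the parameters by their quadruples, we obtain
\[
 \Big\|c-\bar c-Z-\sum_e\theta_et_e\Big\|_2\lesssim N^{3/2}\|\theta\|_2^2
 \qquad\text{for }\|\theta\|_2\le1 .
\]
For $u\in\mE$ take $\theta_e=\langle\mathsf L^{-1}u,t_e\rangle$, where
$\mathsf L$ belongs to the final part. Then $\sum_e\theta_et_e=u$, and
$\|\theta\|_2\le\|u\|_2$ by \ref{La}. The continuous map $u\mapsto u-(c-\bar c)$
therefore sends the ball of radius $N^{-3}$ in $\mE$ into itself. At a fixed
point, $c=\bar c$.

Finally, let $\chi\ne1$. The matrix $\sum_i\chi(\pi i)(\phi_i\phi_i^*-\Delta_i)$
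is block diagonal, with one block of size $2d$ for each unit. Its entries are
$O(\ell\sqrt L)$ in the stages, by Proposition \ref{pr:stage}(i), and $O(1)$ in
the final part. Together with \ref{Lc}, this bounds the left side of
\eqref{eq:spec} by $O(d\ell\sqrt L)$, which is less than $\ell^{500}\sqrt L$.
\end{proof}

\begin{remark}
Theorem \ref{th:main} is an asymptotic existence result. We have not optimized
$C$, and the proof does not give frames of practical size. Part (iii) carries
information only when $N/K>(\log N)^{2C}$. Two questions remain unanswered
here: whether (i) holds for every group and all $2\le K<(\log N)^C$, and
whether the logarithms in (ii) and (iii) can be removed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} N.~Alon and Y.~Roichman, \emph{Random Cayley graphs and
expanders}, Random Structures Algorithms 5 (1994).

\bibitem{BP} I.~Bojarovska and V.~Paternostro, \emph{Gabor fusion frames
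generated by difference sets}, Proc. SPIE 9597 (2015), arXiv:1507.01829.

\bibitem{BKR} P.~Boufounos, G.~Kutyniok and H.~Rauhut, \emph{Sparse recovery
from combined fusion frame measurements}, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{BFJM} W.~J.~Brinkley, M.~Fickus, J.~Jasper and D.~G.~Mixon,
\emph{Incoherent filter banks}, arXiv:2610.05302.

\bibitem{CFHWZ} P.~G.~Casazza, M.~Fickus, A.~Heinecke, Y.~Wang and Z.~Zhou,
\emph{Spectral tetris fusion frame constructions}, J. Fourier Anal. Appl. 18
(2012).

\bibitem{CFMWZ} P.~G.~Casazza, M.~Fickus, D.~G.~Mixon, Y.~Wang and Z.~Zhou,
\emph{Constructing tight fusion frames}, Appl. Comput. Harmon. Anal. 30 (2011).

\bibitem{CHK} P.~G.~Casazza, A.~Heinecke and G.~Kutyniok, \emph{Optimally sparse
fusion frames: existence and construction}, Proc. SampTA (2011).

\bibitem{CW} M.~Charikar and A.~Wirth, \emph{Maximizing quadratic programs:
extending Grothendieck's inequality}, Proc. FOCS (2004).

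\bibitem{CKM} H.~Cohn, A.~Kumar and G.~Minton, \emph{Optimal simplices and codes
in projective spaces}, Geom. Topol. 20 (2016).

\bibitem{CHS} J.~H.~Conway, R.~H.~Hardin and N.~J.~A.~Sloane, \emph{Packing
lines, planes, etc.: packings in Grassmannian spaces}, Experiment. Math. 5
(1996).

\bibitem{FI} K.~Fallon and J.~W.~Iverson, \emph{Conference signals:
applications, existence, and constructions}, arXiv:2610.09169.

\bibitem{FIJM} M.~Fickus, J.~W.~Iverson, J.~Jasper and D.~G.~Mixon,
\emph{Harmonic Grassmannian codes}, arXiv:2112.14267.

\bibitem{FMW} M.~Fickus, B.~R.~Mayo and C.~E.~Watson, \emph{Certifying the
novelty of equichordal tight fusion frames}, arXiv:2103.03192.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GKLO} S.~Glock, D.~K\"uhn, A.~Lo and D.~Osthus, \emph{The existence of
designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$},
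Mem. Amer. Math. Soc. 284 (2023).

\bibitem{King} E.~J.~King, \emph{New constructions and characterizations of flat
and almost flat Grassmannian fusion frames}, arXiv:1612.05784.

\bibitem{KPCL} G.~Kutyniok, A.~Pezeshki, R.~Calderbank and T.~Liu, \emph{Robust
dimension reduction, fusion frames, and Grassmannian packings}, Appl. Comput.
Harmon. Anal. 26 (2009).

\bibitem{LP} F.~Lust-Piquard and G.~Pisier, \emph{Non commutative Khintchine and
Paley inequalities}, Ark. Mat. 29 (1991).

\bibitem{MJCFT} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell and J.~A.~Tropp,
\emph{Matrix concentration inequalities via the method of exchangeable pairs},
Ann. Probab. 42 (2014).

\bibitem{Pf} G.~E.~Pfander, \emph{Gabor frames in finite dimensions}, in Finite
Frames: Theory and Applications, Birkh\"auser, 2013.

\bibitem{RX} \'E.~Ricard and Q.~Xu, \emph{A noncommutative martingale convexity
inequality}, Ann. Probab. 44 (2016).

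\bibitem{Ta} M.~Talagrand, \emph{Concentration of measure and isoperimetric
inequalities in product spaces}, Publ. Math. IH\'ES 81 (1995).

\bibitem{Tr} J.~A.~Tropp, \emph{Freedman's inequality for matrix martingales},
Electron. Commun. Probab. 16 (2011).

\bibitem{Za} G.~Zauner, \emph{Quantum designs: foundations of a noncommutative
design theory}, Ph.D. thesis, University of Vienna, 1999.

\end{thebibliography}
\end{document}
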